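# An elementary proof of identification under sequential additive nonignorability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Sadinle and Reiter that sequentially additive nonignorable missingness mechanisms are identified from the observed data and auxiliary marginal information. The original proof rests on a general characterization of divergence projections. Ours uses only Bayes' rule and the fact that a convex function lies above its tangent lines. It reaches all the conclusions of the theorem without its growth and differentiability assumptions. We also give a direct proof of the companion result on observational equivalence, and show by example that this result must be read as conditional on the existence of the projections involved.

## 1 Introduction

When the chance that an item goes unreported depends on its value, the incomplete data do not determine the distribution of the study variables. Knowledge of some population margins, combined with an additivity restriction on the response probabilities, can supply what is lacking. Hirano et al. (2001) showed this for two-wave panels with refreshment samples, and Hoonhout and Ridder (2019) for longer panels with monotone attrition. Sadinle and Reiter (2019), henceforth SR, allowed nonmonotone nonresponse, variables of any type, and any family of known expectations. Their main result, Theorem 3 of that article, says that under sequential additive nonignorability a sequence of divergence projections recovers the full-data distribution. Feldman et al. (2024) apply this theorem to copula models, and Franguridi et al. (2025) base an estimator on the two-wave projection.

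In this article we prove that theorem from first principles; it appears below as Theorem 2. SR deduce it from Lemma 8.19 and Theorem 8.20 of Liese and Vajda (1987), which characterize projections under growth conditions on a convex function and on its adjoint. We replace these results by three uses of one pointwise inequality. Two of them show that the true distribution of the nonrespondents has finite divergence. The third shows that every competitor has strictly larger divergence.

The inequality is classical. Its remainder is the divergence of Bregman (1967), and it underlies the sufficient conditions for projections in Csiszár (1975), Rüschendorf (1984) and Broniatowski and Keziou (2006, Section 3). The backward recursion over the variables is that of SR, with a precursor in Robins (1997). Our contribution is to show that these two ingredients suffice. This has two consequences. First, no existence, uniqueness or characterization theorem is called upon, and the proof involves no passage to a limit. Second, the growth and differentiability hypotheses can be deleted. The closest earlier simplification that we know of is due to Bhattacharya (2008), who identified the two-wave model through conditional moment restrictions. That work assumes a fully known margin and does not cover the sequential model.

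## 2 Set-up and preliminaries

### 2.1 Notation

The study variables are $X$, which is always observed, and $Y=(Y_1,\dots,Y_p)$. They take values in arbitrary measurable spaces, and all functions below are measurable. We set $M_j=1$ if $Y_j$ is missing and $M_j=0$ otherwise. The materialized variable $Y_j^*$ equals $Y_j$ if $M_j=0$, and equals an extra symbol $*$ if $M_j=1$. The full-data distribution is that of $(X,Y,M)$, and the observed-data distribution is that of $(X,Y^*)$. We write $rQ$ for the measure with density $r$ with respect to $Q$.

With the usual notation for subvectors, let
$$
Z_j=(X,Y^*_{<j},Y_{\ge j}),\qquad V_j=(X,Y^*_{<j},Y_{>j}),
$$
so that $Z_1=(X,Y)$ and $Z_{p+1}=(X,Y^*)$. The vector $Z_{j+1}$ records $M_j$, together with $Z_j$ if $M_j=0$ and $V_j$ if $M_j=1$. Its distribution therefore determines, and is determined by, the triple
$$
\pi_j=\mathrm{pr}(M_j=1),\qquad Q_j=\mathrm{law}(Z_j\mid M_j=0),\qquad R_j=\mathrm{law}(V_j\mid M_j=1). \tag{1}
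$$

### 2.2 Auxiliary marginal information

The auxiliary marginal information consists of the numbers $e(u)=E\{u(Y)\}$ for $u$ in a set $\mathcal U$ of integrable functions. We let $\mathcal U_{\ge j}$ contain the members of $\mathcal U$ that depend only on $y_{\ge j}$. Angle brackets denote the linear span.

### 2.3 Links and projections

**Assumption 1 (Increasing link).** The function $\lambda:(0,1)\to\mathbb R$ is strictly increasing.

Given $\pi\in(0,1)$, put $c=(1-\pi)/\pi$ and
$$
\psi(t)=\lambda\Big(\frac{t}{c+t}\Big)\quad(t>0),\qquad \varphi(t)=\int_0^t\psi(v)\,dv\quad(t\ge0).
$$
When $\pi=\pi_j$ we write $c_j$, $\psi_j$ and $\varphi_j$. The function $\varphi$ is the $\mathsf f_\lambda$ of SR. As in that article, statements about projections presuppose that $\varphi$ is real-valued.

The divergence of a distribution $G$ from a distribution $Q$ is $I(G,Q)=\int\varphi(s)\,dQ$ if $G=sQ$, and is $+\infty$ if $G$ has no density with respect to $Q$. The integral is defined in $(-\infty,\infty]$, since $\varphi$ lies above an affine function. A $\varphi$-projection of $Q$ onto a set $\mathcal C$ of distributions is a member of $\mathcal C$ at which $I(\cdot,Q)$ is finite and minimal. These are the conventions of Broniatowski and Keziou (2006).

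## 3 Sequential additive nonignorability

### 3.1 Univariate nonresponse

We first treat a single missingness indicator, in a form that applies unchanged to each stage of the multivariate problem.

**Theorem 1 (Identification, one indicator).** *Let $Z$ be a random element, $V$ a function of $Z$, and $M$ a binary variable with*
$$
\lambda\{\mathrm{pr}(M=1\mid Z)\}=\alpha(V)+\beta(Z),
$$
*where $\lambda$ satisfies Assumption 1. Let $\pi=\mathrm{pr}(M=1)$, and let $P$ and $Q$ be the distributions of $Z$ given $M=1$ and $M=0$, respectively. Suppose that $\alpha(V)$ is $P$-integrable and that $\beta\in\langle\mathcal W\rangle$ for a set $\mathcal W$ of $P$-integrable functions. Let $\mathcal C$ consist of the distributions that share with $P$ the marginal of $V$ and the expectation of every $u\in\mathcal W$. Then $P$ is the unique $\varphi$-projection of $Q$ onto $\mathcal C$.*

The proofs are in Appendix 2, and the inequality on which they rest is in Appendix 1. Taking $Z=(X,Y)$ and $V=X$ gives Theorem 1 of SR.

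The idea is as follows. Bayes' rule makes $\alpha+\beta$ the slope of $\varphi$ at the true density ratio $dP/dQ$, and the constraints fix the expectation of $\alpha+\beta$. On moving from $P$ to another member of $\mathcal C$, the linear part of the change in divergence therefore vanishes, leaving only the positive gap between $\varphi$ and its tangent.

### 3.2 Multivariate nonresponse

The following definition and algorithm are Definition 6 and Algorithm 1 of SR, expressed through distributions rather than densities.

**Definition 1 (Sequential additive nonignorability).** A full-data distribution is sequentially additive nonignorable with link $\lambda$ if, for $j=1,\dots,p$,
$$
\mathrm{pr}(M_j=1\mid X,Y,M_{<j})=q_j(Z_j),\qquad \lambda\{q_j(Z_j)\}=\alpha_j(V_j)+\beta_j(Y_{\ge j}),
$$
where $q_j$ takes values in $(0,1)$, and $\alpha_j$ and $\beta_j$ are real-valued.

**Algorithm 1.** The input is the observed-data distribution $G_{p+1}$ and the numbers $e(u)$, $u\in\mathcal U$. For $j=p,\dots,1$:

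a. Regard $G_{j+1}$ as a distribution for $Z_{j+1}$, and read off the triple $(\pi_j,Q_j,R_j)$ in (1).

b. Let $\mathcal C_j$ be the set of distributions for $Z_j$ under which $V_j$ has distribution $R_j$ and each $u\in\mathcal U_{\ge j}$ has expectation $\{e(u)-(1-\pi_j)\int u\,dQ_j\}/\pi_j$.

c. Let $P_j=r_jQ_j$ be the $\varphi_j$-projection of $Q_j$ onto $\mathcal C_j$.

d. Put $G_j=\pi_jP_j+(1-\pi_j)Q_j$ and $g_j=r_j/(c_j+r_j)$.

The output is the distribution obtained by drawing $(X,Y)$ from $G_1$ and then, for $j=1,\dots,p$ in turn, setting $M_j=1$ with probability $g_j(Z_j)$.

**Theorem 2 (Identification).** *Let the full-data distribution satisfy Definition 1, with $\lambda$ as in Assumption 1. Suppose that $E\{|\alpha_j(V_j)|\mid M_j=1\}<\infty$ and $\beta_j\in\langle\mathcal U_{\ge j}\rangle$ for every $j$. Then:*

1. *For every $j$, $\mathrm{law}(Z_j\mid M_j=1)$ is the unique $\varphi_j$-projection of $\mathrm{law}(Z_j\mid M_j=0)$ onto the set of distributions with $V_j$-marginal $\mathrm{law}(V_j\mid M_j=1)$ and with expectations $E\{u(Y_{\ge j})\mid M_j=1\}$, $u\in\mathcal U_{\ge j}$.*
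2. *Every step of Algorithm 1 can be carried out, and the output is the true full-data distribution.*

This is Theorem 3 of SR with two hypotheses removed: differentiability of $\lambda$ and the growth condition on $\varphi_j$. As there, $\alpha_j$ need be integrable only among the nonrespondents.

### 3.3 Two complementary results

Nothing in this subsection is needed for Theorem 2. The first result describes the output of the algorithm when the model may be false. It is the only place where we use a growth condition, and a special case of Assumption 2 of SR is enough.

**Assumption 2 (Doubling).** There are positive constants $k_1,k_2,k_3$ such that $\varphi(2t)\le k_1\varphi(t)+k_2t+k_3$ for all large $t$.

**Theorem 3 (Observational equivalence).** *Let $\lambda$ be continuous and satisfy Assumption 1. Let the input of Algorithm 1 come from any full-data distribution $H$. Suppose that the algorithm can be completed, meaning that each $\pi_j$ lies in $(0,1)$, the integrals in step b are finite, and the projections in step c exist. Then:*

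1. *The output has the same observed-data distribution and auxiliary marginal information as $H$.*
2. *If $\varphi_j$ satisfies Assumption 2, then $\lambda(g_j)$ lies in the closure in $L_1(P_j)$ of*
$$
\mathcal S_j=\{\alpha(V_j)+\beta(Y_{\ge j}):\ \alpha\in L_1(R_j),\ \beta\in\langle\mathcal U_{\ge j}\rangle\}.
$$

This is Theorem 4 of SR, with its premise that the algorithm produces an output made explicit. The proof in SR also asserts that the projections always exist. Section 4 shows that they need not.

If one wants only to know that the data determine the full-data distribution, projections can be avoided altogether, and so can the integrability of $\alpha_j$ and the finiteness of $\varphi_j$. In the spirit of Bhattacharya (2008), we compare two solutions of the moment equations directly.

**Theorem 4 (Identification without projections).** *Let two full-data distributions satisfy Definition 1 with a common link as in Assumption 1, each with $\beta_j\in\langle\mathcal U_{\ge j}\rangle$ for all $j$. If they have the same observed-data distribution and auxiliary marginal information, then they are equal.*

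## 4 Illustrative examples

### 4.1 An empty constraint set

Suppose that there is no $X$, that $(Y_1,Y_2)$ is uniform on $\{0,1\}^2$, and that $\mathcal U$ contains every function of $Y$. Let $\mathrm{pr}(M_2=1\mid Y)$ be $1/4$ if $Y_1=Y_2$ and $3/4$ otherwise. Let $M_1$ be independent of $(Y,M_2)$, with $\mathrm{pr}(M_1=1)=1/4$. All sixteen full-data cells have positive probability.

The indicator $M_2$ is independent of $Y_2$, and it is also independent of $V_2=Y_1^*$. Hence $Q_2\in\mathcal C_2$. By Jensen's inequality $Q_2$ is its own unique projection, whatever the link, so $G_2=Q_2$. This distribution has $\pi_1=1/4$, and it gives the event $\{M_1=0,\ Y_1=Y_2\}$ probability $(3/4)(3/4)=9/16$. At stage $j=1$, step b then requires the indicator of $\{Y_1=Y_2\}$ to have expectation
$$
\frac{1/2-9/16}{1/4}=-\frac14 .
$$
Thus $\mathcal C_1$ is empty. By part 2 of Theorem 2, no sequentially additive nonignorable distribution with this ordering of the variables reproduces the input. Contrary to the interpretation that SR give to their Theorem 4, the model can therefore be refuted when joint margins are known.

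### 4.2 An infimum that is not attained

A projection can also fail to exist when the constraint set is nonempty, a known phenomenon under heavy tails (Csiszár, 1984). Take $p=1$, no $X$, $\mathcal U=\{y\}$, $\pi=1/2$ and the logit link. Then $I+1$ is the Kullback–Leibler divergence. Let $Q(Y>y)=(1+y)^{-2}$ for $y\ge0$, so that the respondents have mean 1, and let the nonrespondents have mean 2.

The distribution $Q(\cdot\mid Y>n)$ has mean $2n+1$, so
$$
K_n=\Big(1-\frac1{2n}\Big)Q+\frac1{2n}\,Q(\cdot\mid Y>n)
$$
has mean 2 and lies in $\mathcal C_1$. By convexity, its Kullback–Leibler divergence from $Q$ is at most $n^{-1}\log(1+n)$, which tends to zero. Only $Q$ attains zero, and $Q\notin\mathcal C_1$.

## 5 Final remarks

Identification is much easier than the general projection problem, because the model supplies the minimizer and one has only to verify it. Questions of existence arise only when the model is false, and Section 4 shows that they can then have a negative answer. A natural next step is to describe all the inputs that are compatible with the model, since restrictions like the one violated in Section 4.1 could be used to test a proposed ordering of the variables.

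## Appendix 1

### The tangent inequality

Under Assumption 1, $\psi$ is strictly increasing. Hence, for $a>0$ and $t\ge0$,
$$
\varphi(t)-\varphi(a)-\psi(a)(t-a)=\int_a^t\{\psi(v)-\psi(a)\}\,dv\ \ge\ 0, \tag{2}
$$
with equality only if $t=a$.

## Appendix 2

### Proofs

**Proof of Theorem 1.** Let $q(Z)=\mathrm{pr}(M=1\mid Z)\in(0,1)$ and $\eta=\alpha(V)+\beta(Z)$. By Bayes' rule, $P=rQ$ with $r=cq/(1-q)>0$. Thus $q=r/(c+r)$, and the model reads
$$
\psi(r)=\eta . \tag{3}
$$
By the definition of $\mathcal C$, the function $\eta$ is integrable under every $G\in\mathcal C$, and $\int\eta\,dG=\int\eta\,dP$.

Taking $(a,t)=(1,r)$ and $(a,t)=(r,0)$ in (2) gives
$$
\varphi(1)+\psi(1)(r-1)\ \le\ \varphi(r)\ \le\ r\eta .
$$
Both bounds are $Q$-integrable, so $I(P,Q)$ is finite.

Now let $G\in\mathcal C$ differ from $P$. If $G$ has no density with respect to $Q$, its divergence is infinite. Otherwise $G=sQ$ with $Q(s\ne r)>0$, and integrating (2) with $(a,t)=(r,s)$ gives
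$$
I(G,Q)-I(P,Q)\ >\ \int\eta\,(s-r)\,dQ=\int\eta\,dG-\int\eta\,dP=0. \qquad\Box
$$

*Remark.* Another convention for $I$ charges the singular part $S$ of $G=sQ+S$ at the rate $\lambda(1-)$ per unit mass. It differs from ours only if $\lambda$ is bounded above. When the model equation holds at every point, $\eta<\lambda(1-)$, so this charge is at least $\int\eta\,dS$. Adding that term in the last display gives the same conclusion, since $G\neq P$ still forces $Q(s\ne r)>0$.

**Proof of Theorem 2.** 1. Since $Z_j$ is a function of $(X,Y,M_{<j})$, we have $\mathrm{pr}(M_j=1\mid Z_j)=q_j(Z_j)$. Apply Theorem 1 with $(Z,V,M,\mathcal W)=(Z_j,V_j,M_j,\mathcal U_{\ge j})$.

2. Suppose that $G_{j+1}$ is the true distribution of $Z_{j+1}$, as it is for $j=p$. Step a then returns the true triple (1). By the law of total expectation, the values prescribed in step b are $E\{u(Y_{\ge j})\mid M_j=1\}$. By part 1, step c returns $\mathrm{law}(Z_j\mid M_j=1)$. Hence $G_j$ is the true distribution of $Z_j$, and Bayes' rule gives $g_j(Z_j)=q_j(Z_j)$ almost surely. By backward induction this holds for every $j$.

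In particular, $G_1$ is the true distribution of $(X,Y)$. For almost every $(x,y)$, the output and the true distribution assign the same conditional probability to each pattern $m$ whose true conditional probability is positive. Both sets of conditional probabilities sum to one, so they agree for every $m$. $\Box$

**Proof of Theorem 3.** 1. Suppose that $Z_j$ has distribution $G_j$ under the output, as it does for $j=1$. Step d gives $g_jG_j=\pi_jP_j$ and $(1-g_j)G_j=(1-\pi_j)Q_j$. Since $P_j$ has $V_j$-marginal $R_j$, the triple (1) of the output is the triple read off in step a. Thus $Z_{j+1}$ has distribution $G_{j+1}$. By induction, $(X,Y^*)$ has distribution $G_{p+1}$. Finally, $\mathcal U_{\ge1}=\mathcal U$ and $P_1\in\mathcal C_1$, so $\int u\,dG_1=e(u)$ for all $u\in\mathcal U$.

2. We use the perturbation argument of Csiszár (1975), and drop the index $j$. Where $r>0$, put $\eta=\psi(r)=\lambda(g)$. For $0<|\tau|\le1$, convexity and $\varphi(0)=0$ give
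$$
\varphi(r)\ \le\ \frac{\varphi(r+\tau r)-\varphi(r)}{\tau}\ \le\ \varphi(2r)-\varphi(r). \tag{4}
$$
The lower bound is $Q$-integrable because $I(P,Q)$ is finite. So is the upper bound, by Assumption 2 and the continuity of $\varphi$ on $[0,\infty)$. The quotient vanishes where $r=0$, and elsewhere it tends to $r\eta$ as $\tau\to0$. Hence $\eta\in L_1(P)$.

Suppose that $\eta$ is outside the closure of the linear space $\mathcal S$. The Hahn–Banach theorem and the duality of $L_1(P)$ and $L_\infty(P)$ give a function $h$, with $|h|\le1$, such that $\int h\eta\,dP\ne0$ and $\int hw\,dP=0$ for all $w\in\mathcal S$. The space $\mathcal S$ contains all bounded functions of $V$ and all the functions $u$ constrained in step b. Therefore $(1+\varepsilon h)P\in\mathcal C$ for $|\varepsilon|\le1$. By (4) with $\tau=\varepsilon h$, and dominated convergence,
$$
\frac{d}{d\varepsilon}\,I\{(1+\varepsilon h)P,\,Q\}\Big|_{\varepsilon=0}=\int h\eta\,dP\ne0 .
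$$
This contradicts the minimality of $P$. $\Box$

**Proof of Theorem 4.** Suppose that the two distributions agree on $Z_{j+1}$, as they do for $j=p$. They then share the triple (1), and hence also the expectations $E\{u(Y_{\ge j})\mid M_j=1\}$, $u\in\mathcal U_{\ge j}$. Drop the index $j$, and write $rQ$ and $r'Q$ for the two distributions of $Z$ given $M=1$. As in (3), $\psi(r)=\alpha+\beta$ and $\psi(r')=\alpha'+\beta'$. The function
$$
D=\{\psi(r)-\psi(r')\}(r-r')
$$
is nonnegative, and vanishes only where $r=r'$.

Let $A_n=\{|\alpha-\alpha'|\le n\}$. Then $(\alpha-\alpha')1_{A_n}$ is a bounded function of $V$, so it has the same expectation under $rQ$ and $r'Q$. Consequently,
$$
\int_{A_n}D\,dQ=\int_{A_n}(\beta-\beta')(r-r')\,dQ .
$$
As $n\to\infty$, the left side increases to $\int D\,dQ$. By dominated convergence the right side tends to $\int(\beta-\beta')(r-r')\,dQ$, which is zero because $\beta-\beta'\in\langle\mathcal U_{\ge j}\rangle$. Thus $r=r'$ almost surely, and the two distributions agree on $(Z_j,M_j)$. By backward induction they share the distribution of $(X,Y)$ and, almost surely, every $q_j(Z_j)$. The last paragraph of the proof of Theorem 2 now shows that they are equal. $\Box$
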